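# Determining discrete-time affine LPV behavior from simple scheduling signals: polylogarithmically many sinusoids per experiment suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which scheduling signals are needed to determine the input-output behavior of a discrete-time Affine Linear Parameter-Varying (ALPV) model with at most $n$ states, and hence the formal input-output map of its Linear Fractional Representations (LFRs). Experiments are noise-free and start from the zero state. We show that *(i)* sums of $O(\log^2 n)$ sinusoids suffice for all such models, if amplitudes, phases and frequencies may vary between experiments, *(ii)* $\Omega(\log n)$ sinusoids are necessary around a constant operating point, *(iii)* for a fixed number of scheduling variables, sums of $O(\log^3 n)$ waveforms from any connected, analytic, linearly exciting family suffice. No genericity assumption is made on the models. For rational or analytic dependence on a connected open scheduling set, we show that signals visiting $O(\log^2 n)$ operating points each suffice, and that $\Omega(\log n)$ points are necessary.

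## I. INTRODUCTION

An LFR used for robust control must describe the plant for every admissible uncertainty block $\Delta$, whereas measurements only involve blocks generated by scheduling signals. Alkhoury, Petreczky and Mercère [1] proved that no information is lost in this way for ALPV models: the behavior under scheduling signals determines the formal input-output map of the LFR. Their result assumes that *all* scheduling signals are available, including those that jump arbitrarily at every sample.

A scheduling variable is usually a physical quantity, such as a speed or a temperature. In an experiment it is held constant, varied periodically, or moved along a few smooth maneuvers. Constant signals are known to be insufficient [3]. The question is therefore how complex a scheduling signal has to be.

For $n$ states, interpolation shows that $n+1$ sinusoids suffice. Linear growth is unavoidable if the frequencies are fixed in advance, and also if one counts the jumps of a piecewise constant signal (Example 1). One might expect it to be unavoidable in general.

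We show that it is not. If the frequencies may change between experiments, even within an arbitrarily narrow band, then $O(\log^2 n)$ sinusoids per experiment determine every discrete-time ALPV with at most $n$ states. The exponent cannot be lowered below one. Moreover, the phenomenon is not specific to sinusoids. For a connected, analytic, shift-invariant family of waveforms there are only two cases. Either all waveforms satisfy a common linear recurrence, and some ALPV is invisible to all their superpositions, or polylogarithmically many waveforms suffice.

These results concern exact data. The constants are large, and we make no claim about noise sensitivity or the cost of reconstructing a model.

**Related work.** We use the realization theory of [1], [2]. Excitation conditions are studied in [4] for LPV input-output models and in [5] for switched systems, and periodic scheduling is used for identification in [6]. The closest system-theoretic work is that of Sontag, Wang and Megretski [7], who show that pulses identify *generic* continuous-time bilinear systems. Our statements cover all models of a given dimension, including structured ones. We know of no earlier bound that is sublinear in $n$.

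The impulse response of an ALPV is a read-once oblivious algebraic branching program of width at most $n$. Up to a change of coordinates, sums of exponentials form the Shpilka–Volkovich generator [9], and general superpositions are closely related to the independent maps of [10]. Logarithmically many summands are known to suffice for commutative multilinear programs [12], [13]. Without commutativity, the published bounds we know for this generator grow at least linearly with the width [13]–[15]. Other identity tests for general programs, such as [12], [16], design their own test points, whereas here the waveforms are prescribed.

Our proof uses the scheme of rank concentration by successive shifts from [11], [12]. The new step is to show that a few waveforms from an arbitrary family achieve this concentration. It rests on a linear-algebraic version of Petridis's proof of Plünnecke's inequality [17]. Corollary 2 uses the dimension argument of [8], and the rank estimate in the proof of Theorem 5 is close to one in [18].

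**Outline of the paper.** Section II gives the definitions, a motivating example and the problem formulation. Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. THE FORMAL SETUP: ALPV MODELS, LFRs AND SCHEDULING CLASSES

### A. Affine LPV systems

An ALPV $\Sigma$ is a model

$$
\begin{aligned}
x(t+1)&=A(p(t))x(t)+B(p(t))u(t),\qquad x(0)=0,\\
y(t)&=C(p(t))x(t)+D(p(t))u(t),
\end{aligned}\tag{1}
$$

where $p(t)\in\mathbb R^{n_p}$, $A(p)=A_0+\sum_{i=1}^{n_p}A_ip_i$, and $B,C,D$ are affine in the same way. Its *dimension* is that of $x$. We write $y=Y_\Sigma(u,p)$. Models that are compared always have the same numbers of inputs, outputs and scheduling variables. They are *input-output equivalent* if $Y_{\Sigma_1}=Y_{\Sigma_2}$. An ALPV is *minimal* if no equivalent ALPV has smaller dimension.

The output is $y(t)=\sum_{\tau\le t}g_{t-\tau}(p(\tau),\dots,p(t))u(\tau)$, where

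$$
g_0(q_0)=D(q_0),\qquad g_t(q_0,\dots,q_t)=C(q_t)A(q_{t-1})\cdots A(q_1)B(q_0).
$$

Two models are therefore equivalent exactly when they have the same functions $g_t$.

### B. LFRs calculated from ALPVs

An LFR $\mathcal M$ consists of block matrices $F=[F_{ij}]$, $G=[G_j]$, $H=[H_i]$, with $0\le i,j\le n_p$, and a matrix $D_0$. Its *formal input-output map* sends the empty word to $D_0$ and the word $i_1\cdots i_k$ to $H_{i_k}F_{i_ki_{k-1}}\cdots F_{i_2i_1}G_{i_1}$. It determines $D_0+H\Delta(I-F\Delta)^{-1}G$ for every $\Delta=\operatorname{diag}(\delta_iI)$ whose entries $\delta_i$ are linear operators of sufficiently small norm. An *isomorphism* of LFRs is a block diagonal change of coordinates.

The LFR is *calculated from* $\Sigma$ if it has the same $D_0$, if $F_{00}=A_0$, $G_0=B_0$, $H_0=C_0$, and if for $i,j\ge1$

$$
F_{ij}=0,\qquad
\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}
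=\begin{bmatrix}F_{0i}\\H_i\end{bmatrix}\begin{bmatrix}F_{i0}&G_i\end{bmatrix}.\tag{2}
$$

**Theorem 1** ([1, Theorems 3–5]). *LFRs calculated from two ALPVs have the same formal input-output map if and only if the ALPVs are input-output equivalent. If the ALPVs are equivalent and minimal, and (2) are full rank factorizations, then the LFRs are minimal and isomorphic.*

### C. Classes of scheduling signals

**Definition 1** (Sufficiency). A set $\mathcal Q$ of scheduling signals is *sufficient for order $n$* if any two ALPVs of dimension at most $n$ that satisfy $Y_{\Sigma_1}(u,p)=Y_{\Sigma_2}(u,p)$ for all $u$ and all $p\in\mathcal Q$ are input-output equivalent.

We say that $p$ *separates* two such models if their matrices $g_t(p(0),\dots,p(t))$ differ for some $t\le 2n$. An impulse on one input channel then reveals the difference within $2n+1$ samples.

**Definition 2** (Waveform family). A *waveform family* is a collection of signals $\phi_\theta:\mathbb N\to\mathbb R^{n_p}$, where $\theta$ ranges over a connected open subset $\Theta$ of a Euclidean space and each $\phi_\theta(t)$ is real analytic in $\theta$. It is *linearly exciting of order $T$* if the vectors $(\phi_\theta(0),\dots,\phi_\theta(T-1))$, $\theta\in\Theta$, span $\mathbb R^{n_pT}$.

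Given a nominal signal $\bar p$, we denote by $\mathcal P_L$ the set of superpositions

$$
p(t)=\bar p(t)+\sum_{j=1}^Lc_j\phi_{\theta_j}(t),\qquad c_j\in\mathbb R,\ \theta_j\in\Theta.\tag{3}
$$

The main example is given by the *multisines with $L$ tones*,

$$
p(t)=\bar p(t)+\sum_{j=1}^L(a_j\cos\omega_jt+b_j\sin\omega_jt),\qquad a_j,b_j\in\mathbb R^{n_p}.\tag{4}
$$

For $n_p=1$, linear excitation means that the functions $\theta\mapsto\phi_\theta(t)$, $t<T$, are linearly independent. Thus exponentials $\theta^t$, Gaussian pulses $e^{-(t-\theta)^2}$ and smooth steps $\tanh(t-\theta)$ are linearly exciting of every order, on any open interval $\Theta$.

### D. Insufficient scheduling: motivating example

Consider a scalar function of the form

$$
f(q_0,\dots,q_T)=M_T(q_T)\cdots M_1(q_1)M_0(q_0),\tag{5}
$$

where the $M_i$ are affine matrix functions. For $T\ge1$, the delay line

$$
x_1(t+1)=M_0(p(t))u(t),\quad x_{i+1}(t+1)=M_i(p(t))x_i(t),\quad y(t)=M_T(p(t))x_T(t),
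$$

with $1\le i<T$, is an ALPV $\Sigma_f$. Its dimension is the sum of the $T$ inner dimensions of the product. Its output is zero for $t<T$, and afterwards

$$
y(t)=f(p(t-T),\dots,p(t))\,u(t-T).
$$

**Example 1.** Let $n_p=1$ and let $\bar p$ be constant.

*(a)* Fix $\omega_1,\dots,\omega_L$ and write $(z-1)\prod_j(z^2-2z\cos\omega_j+1)=\sum_{i=0}^{2L+1}\lambda_iz^i$. The function $f=\sum_i\lambda_iq_i$ has the form (5) with inner dimensions 2, since it suffices to store the constant 1 and a running sum. The model $\Sigma_f$ has dimension $4L+2$ and is not equivalent to the zero model. Yet its output vanishes for every multisine with these frequencies.

*(b)* The function $f=\prod_{i=0}^{L}(q_{2i+1}-q_{2i})$ also gives a nonzero model of dimension at most $4L+2$. Its output vanishes for every piecewise constant signal with at most $L$ jumps, wherever they occur.

In both cases $L$ must grow linearly with $n$. Otherwise, by Theorem 1, the same data are consistent with LFRs that have different formal input-output maps.

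### E. Problem formulation

We address the following questions.

1. How many tones are needed if the frequencies may vary between experiments?
2. Which other waveforms can be used, and how many must be superposed?
3. Does a finite set of such signals work for all models at once?
4. For general LFRs, whose dependence on $p$ is rational, how many operating points must one experiment visit?

## III. SUFFICIENT SCHEDULING SIGNALS: INPUT-OUTPUT BEHAVIOR, LFRs AND IDENTIFIABILITY

For $n\ge1$, put

$$
\begin{aligned}
L_0(n)&=4\,\lceil12\log_2(2n)\rceil\,\bigl(8\lceil\log_2(2n+1)\rceil+1\bigr),\\
L_1(n,n_p)&=L_0(n)\,\bigl\lceil\log_2\bigl(1+n_p(2n+1)\bigr)\bigr\rceil .
\end{aligned}
$$

Thus $L_0=O(\log^2n)$ and $L_1=O(\log^2n\,\log(nn_p))$. The next two theorems are the main results.

**Theorem 2** (Superpositions). *Let the waveform family be linearly exciting of order $2n+1$, let $\bar p$ be any signal, and let $L\ge L_1(n,n_p)$. Any two ALPVs of dimension at most $n$ that are not input-output equivalent are separated by the signal (3), for almost all $(c_j,\theta_j)_{j\le L}$. In particular, $\mathcal P_L$ is sufficient for order $n$.*

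**Theorem 3** (Multisines). *Let $\bar p$ be any signal and let $L\ge L_0(n)$. Any two ALPVs of dimension at most $n$ that are not input-output equivalent are separated by the multisine (4), for almost all $(a_j,b_j,\omega_j)_{j\le L}$.*

The number of tones does not depend on the number of scheduling variables. Since the exceptional parameters have Lebesgue measure zero, the amplitudes may be restricted to an arbitrarily small ball and the frequencies to any open interval. The deviation from $\bar p$ can therefore be as small and as slow as desired.

We have not optimized the constants, and $L_0(n)$ falls below $n+1$ only when $n$ is of the order of $10^5$. The growth rate, however, cannot be improved beyond $\log n$.

**Theorem 4** (Lower bound). *For every $L$ there is a single-input single-output ALPV with $n_p=1$ and dimension at most $32(L+1)^24^L$ with the following properties. It is not equivalent to the zero model, but its output vanishes for every input and every multisine with $L$ tones and constant $\bar p$.*

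Hence at least $\frac12\log_2n-O(\log\log n)$ tones are necessary around a constant operating point.

The excitation hypothesis of Theorem 2 is also necessary in a natural setting. Call a family *shift-invariant* if each shifted waveform $\phi_\theta(\cdot+1)$ is a linear combination of members of the family.

**Corollary 1** (Dichotomy). *For a shift-invariant waveform family and constant $\bar p$, the following are equivalent.*

1. *The family is linearly exciting of every order.*
2. *For every $n$, some $\mathcal P_L$ is sufficient for order $n$.*
3. *For every $n$, $\mathcal P_{L_1(n,n_p)}$ is sufficient for order $n$.*

Connectedness of the family cannot be dropped. Abrupt steps span every window, but Example 1(b) shows that linearly many are needed. For smooth steps, polylogarithmically many suffice.

The signals can also be chosen without any knowledge of the model.

**Corollary 2** (Finite and periodic experiments).

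1. *In the setting of Theorem 2 or Theorem 3, draw $2(n_p+1)(n+1)^2+1$ signals independently, using any probability density on their parameters. With probability one, every pair of non-equivalent ALPVs of dimension at most $n$ is separated by one of them.*
2. *For every integer $P>2n(2n+1)$, the multisines with $L_0(n)$ tones and frequencies in $(2\pi/P)\mathbb Z$ are sufficient for order $n$.*

Combining Definition 1 with Theorem 1 gives the consequence for LFRs.

**Corollary 3** (LFRs and identifiability). *Let $\mathcal Q$ be any of the sets shown above to be sufficient for order $n$. Suppose that two ALPVs of dimension at most $n$ have the same outputs for all inputs and all $p\in\mathcal Q$. Then LFRs calculated from them have the same formal input-output map. These LFRs are isomorphic if the ALPVs are minimal and (2) are full rank factorizations.*

In particular, consider a parametrization by ALPVs of dimension at most $n$ that is structurally identifiable, meaning that distinct parameters give non-equivalent models. It remains identifiable when the scheduling is restricted to $\mathcal Q$.

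Finally, we allow the matrices in (1) to be real analytic on a connected open set $\mathbb P\subseteq\mathbb R^{n_p}$, with $p(t)\in\mathbb P$. This covers every LFR whose scheduling loop is well-posed on $\mathbb P$. We do not know whether Theorems 2 and 3 extend to this class. A similar bound does hold for the number of operating points.

**Theorem 5** (Operating points). *Two such analytic models of dimension at most $n$ are input-output equivalent if their outputs agree for all inputs and all scheduling signals that take at most*

$$
1+\lfloor\log_2(2n)\rfloor\,\lceil\log_2(2n+1)\rceil
$$

*distinct values. Signals with at most $r\ge1$ values do not suffice when $n\ge2^{r+1}-2$, even for polynomial dependence on one scheduling variable.*

## IV. CONCLUSION

The input-output behavior of a discrete-time ALPV, and with it the formal input-output map of its LFRs, is determined by scheduling signals of polylogarithmic complexity. The required number of tones lies between $\Omega(\log n)$ and $O(\log^2n)$. For connected, analytic, shift-invariant waveform families, linear excitation is the only condition needed. The exact growth rate remains open, as do the multisine problems for continuous time and for rational dependence.

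## APPENDIX: PROOFS

We first reduce the problem to showing that a product (5) does not vanish on all superpositions. We then control the order of vanishing of its partial products. Joining two adjacent partial products at most doubles this order, and adding a few waveforms halves it again.

### A. Reduction to a matrix product

**Lemma 1.** *Suppose that two models (1) of dimension at most $n$ are not input-output equivalent. Then, for some $T\le2n$, an entry $f$ of the difference of their functions $g_T$ is not identically zero. It has the form (5), with factors having at most $2n$ rows and columns. The factors are affine, or analytic, if the models are.*

*Proof.* Connect the models in parallel and subtract their outputs. This gives a model $(A,B,C,D)$ of dimension at most $2n$, and the entries of its functions $g_t$ have the stated form.

Let $\mathcal R_j$ be the span of the columns of all products $A(q_i)\cdots A(q_1)B(q_0)$ with $0\le i\le j$. Since $\mathcal R_{j+1}=\mathcal R_0+\sum_qA(q)\mathcal R_j$, the sequence is constant from $j=2n-1$ on. If $g_0,\dots,g_{2n}$ vanish, then every $C(q)$ vanishes on $\mathcal R_{2n-1}$, so all $g_t$ vanish. ∎

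### B. Independent directional derivatives

Let $\mathcal S$ be the space of complex polynomials on $\mathbb C^N$ of degree at most one in each variable. It is closed under translation, under taking homogeneous parts, and under the directional derivatives $\partial_v$, $v\in\mathbb C^N$.

Throughout Sections B–E, $Z\subseteq\mathbb C^N$ is an irreducible Zariski closed cone that spans $\mathbb C^N$. We use repeatedly that finitely many nonempty Zariski open subsets of an irreducible variety have a common point.

Given $v_1,\dots,v_k$ and $S\subseteq\{1,\dots,k\}$, write $\partial_S=\prod_{i\in S}\partial_{v_i}$. Call $Z$ *$(k,\ell)$-rich* if, for every $h\in\mathcal S$ of degree at least $\ell$, there are $v_1,\dots,v_k\in Z$ for which the $2^k$ polynomials $\partial_Sh$ are linearly independent.

**Lemma 2.** *Let $k\ge1$.*

1. *$Z$ is $(k,\ell)$-rich for every $\ell\ge2k\log_2(1+N)$.*
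2. *If $Z$ contains $v(z)=(1,z,\dots,z^{N-1})$ for all $z\in\mathbb C$, then $Z$ is $(k,2k)$-rich.*

*Proof.* **1)** Let $h$ have degree $m\ge\ell$, and let $J$ be the set of variables of one of its monomials of degree $m$. Differentiate $h$ with respect to the variables in a subset $J'\subseteq J$, and set the variables outside $J$ to zero. The result has a single term of highest degree, whose variables are $J\setminus J'$. Hence the derivatives of $h$ of all orders span a space of dimension at least $2^m$.

Choose a basis $e_1,\dots,e_N$ of $\mathbb C^N$ inside $Z$, and put $\partial^\alpha=\prod_i\partial_{e_i}^{\alpha_i}$. Call $\alpha\in\mathbb N^N$ *standard* if $\partial^\alpha h$ is not in the span of the $\partial^\beta h$ with $\beta<\alpha$ in the graded lexicographic order. The standard derivatives form a basis of the derivative space. Standard exponents are closed under decreasing coordinates, because a linear relation can be differentiated. Their coordinates are at most $m\le N$.

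At most $(1+N^2)^{k-1}<2^m$ exponents with coordinates at most $N$ have fewer than $k$ nonzero coordinates. So some standard exponent has at least $k$ nonzero coordinates. Take $k$ of the corresponding basis vectors as $v_1,\dots,v_k$. Then all $\partial_Sh$ are standard derivatives, and hence independent.

**2)** Let $h$ have degree $m\ge2k$. We may assume that $h$ is homogeneous. Indeed, a relation among the $\partial_Sh$, restricted to the sets $S$ of smallest size that occur in it, gives a relation for the top homogeneous part of $h$.

The polynomial

$$
\Pi(\eta_1,\dots,\eta_m)=\partial_{v(\eta_1)}\cdots\partial_{v(\eta_m)}h
$$

is symmetric. Number the variables of $h$ from $0$ to $N-1$. A monomial of $h$ then contributes the monomials of $\Pi$ whose exponents are the indices of its variables, in any order. Thus $\Pi\ne0$, and its lexicographically largest monomial has exponents $t_1>\dots>t_m$.

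Put $v_i=v(z_i)$, with $z_1,\dots,z_k$ indeterminates, and fix $j\le k$. For $|S|=j$, applying $\partial_{v(\eta_1)}\cdots\partial_{v(\eta_{m-j})}$ to $\partial_Sh$ gives

$$
\Pi_S=\Pi\bigl((z_i)_{i\in S},\eta_1,\dots,\eta_{m-j}\bigr).
$$

Note that $m-j\ge k$. Use the lexicographic order with

$$
z_1>\eta_1>z_2>\eta_2>\dots>z_k>\eta_k>\eta_{k+1}>\cdots .
$$

In the leading monomial of $\Pi_S$, the exponent of $\eta_i$, for $i\le k$, is $t_{i+|S\cap\{1,\dots,i\}|}$. These exponents determine $S$. They do not change when $\Pi_S$ is multiplied by a nonzero polynomial in $z_1,\dots,z_k$.

Hence the $\Pi_S$, and so the $\partial_Sh$ with $|S|=j$, are independent over $\mathbb C(z_1,\dots,z_k)$. Different values of $j$ give different degrees, so all $2^k$ derivatives are independent over this field. They remain independent at a point $(z_1,\dots,z_k)$ where a suitable minor is nonzero. ∎

In Sections C–E we fix integers $w\ge2$ and $\ell\ge k\ge6\log_2w$, and we assume that $Z$ is $(k,\ell)$-rich.

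### C. Expansion of subspaces

**Lemma 3.** *Let $V\subseteq\mathcal S$ be a subspace of dimension at most $w$ whose nonzero elements all have degree at least $\ell$. Then some $v\in Z$ satisfies*

$$
\dim(V+\partial_vV)\ge\tfrac74\dim V.
$$

*Proof.* For a subspace $X\subseteq\mathcal S$, let $\psi(X)=\max_{v\in Z}\dim(X+\partial_vX)$. The maximum is attained on a nonempty Zariski open subset of $Z$. Assume $V\ne0$. Following [17], choose a nonzero subspace $X\subseteq V$ that minimizes $K=\psi(X)/\dim X$. It suffices to prove $K\ge7/4$.

We claim that, for any constant coefficient differential operators $R_1,\dots,R_r$,

$$
\psi(U)\le K\dim U,\qquad\text{where } U=R_1X+\dots+R_rX.\tag{6}
$$

Put $U_0=0$, $U_i=U_{i-1}+R_iX$ and $X_i=\{h\in X:R_ih\in U_{i-1}\}$. Then

$$
\dim U_i-\dim U_{i-1}=\dim X-\dim X_i.
$$

Since $Z$ is irreducible, one $v\in Z$ attains the maximum simultaneously for $U$, $X$ and all $X_i$. For this $v$, write $Y^+=Y+\partial_vY$.

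The operators $R_i$ and $\partial_v$ commute. Hence $R_i$ induces a surjection $X^+\to U_i^+/U_{i-1}^+$ that vanishes on $X_i^+$. By the choice of $X$, we have $\dim X_i^+\ge K\dim X_i$. Therefore

$$
\dim U_i^+-\dim U_{i-1}^+\le\dim X^+-\dim X_i^+\le K(\dim X-\dim X_i).
$$

Summing over $i$ proves (6).

Now take a nonzero $h\in X$, and let $v_1,\dots,v_k$ be given by richness. Applying (6) successively to the spaces $\sum_{S\subseteq\{1,\dots,j\}}\partial_SX$, for $j=0,\dots,k-1$, gives

$$
2^k\le\dim\sum_{S\subseteq\{1,\dots,k\}}\partial_SX\le K^kw.
$$

Thus $K\ge2w^{-1/k}\ge2^{5/6}>7/4$. ∎

### D. Orders of vanishing on superpositions

Let $Z_0=\{0\}$, and let $Z_j$ be the Zariski closure of the $j$-fold sum $Z+\dots+Z$. Each $Z_j$ is irreducible, and $Z_j\subseteq Z_j+Z\subseteq Z_{j+1}$.

The *order* of $f$ at $s$ is the smallest degree of a term of the polynomial $q\mapsto f(s+q)$. It is infinite for $f=0$. For a subspace $W\subseteq\mathcal S$, put

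$$
\nu_a(s)=\dim\{f\in W: f\text{ has order at least }a\text{ at }s\},\qquad \nu_a^j=\min_{s\in Z_j}\nu_a(s).
$$

The number $\dim W-\nu_a(s)$ is the rank of a matrix of Taylor coefficients, which are polynomials in $s$. The minimum is therefore attained on a nonempty Zariski open subset of $Z_j$. Call $s\in Z_j$ *general* if it attains the minimum for all $a$. Such points exist, since $\nu_a=0$ for $a>N$. The numbers $\nu_a^j$ are nonincreasing in $j$.

We say that $W$ has *height at most $m$ on $Z_j$* if $\nu_{m+1}^j=0$.

Given $s$, let $W_d$ consist of the degree $d$ parts of $f(s+q)$, for those $f\in W$ that have order at least $d$ at $s$. Then $W_d\subseteq\mathcal S$ and $\dim W_d=\nu_d(s)-\nu_{d+1}(s)$.

**Lemma 4.** *Let $s\in Z_j$ be general, let $v\in Z$ and let $a\ge1$. Then*

$$
\nu_a^{j+1}\le\nu_a^j-\gamma_a,\qquad\text{where }\gamma_a=\dim(W_{a-1}+\partial_vW_a)-\dim W_{a-1}.
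$$

*Proof.* Choose a basis $(f_i)$ of $W$, with orders $d_i$ at $s$, whose lowest homogeneous parts $h_i$ at $s$ form a basis of $\bigoplus_dW_d$. The expressions

$$
f_i^\varepsilon(q)=\varepsilon^{-d_i}f_i(s+\varepsilon v+\varepsilon q)
$$

are polynomial in $\varepsilon$, and $f_i^0(q)=h_i(v+q)$. Let $\rho(\varepsilon)$ be the dimension of the span of their truncations to degrees less than $a$. For $\varepsilon\ne0$,

$$
\rho(\varepsilon)=\dim W-\nu_a(s+\varepsilon v).
$$

At $\varepsilon=0$, the polynomials $h_i(v+q)$ with $d_i<a$ are unchanged by truncation. They span a space of dimension $\dim W-\nu_a(s)$, and the degree $a-1$ part of each element of this space lies in $W_{a-1}$. For $d_i=a$, the degree $a-1$ part of $h_i(v+q)$ is $\partial_vh_i$. Consequently

$$
\rho(0)\ge\dim W-\nu_a(s)+\gamma_a.
$$

For small $\varepsilon\ne0$ we have $\rho(\varepsilon)\ge\rho(0)$. Since $s+\varepsilon v\in Z_{j+1}$, the lemma follows. ∎

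**Lemma 5.** *If $\dim W\le w$ and $W$ has height at most $4\ell$ on $Z_{j_0}$, then $W$ has height at most $2\ell$ on $Z_{j_0+16\ell}$.*

*Proof.* Put $\Psi_a^j=\sum_{d\ge a}\nu_d^j$. We first show that, for all $j$ and all $a\ge\ell$,

$$
5\Psi_{a+1}^{j+1}\le4\Psi_{a+2}^j+\Psi_a^j.\tag{7}
$$

Take a general $s\in Z_j$. The space $V=\bigoplus_{d\ge a}W_d$ has dimension $\nu_a^j$ and satisfies the hypotheses of Lemma 3. Let $v$ be given by that lemma. We have

$$
V+\partial_vV=\partial_vW_a\oplus\bigoplus_{d>a}(W_{d-1}+\partial_vW_d),
$$

and therefore

$$
\tfrac74\nu_a^j\le(\nu_a^j-\nu_{a+1}^j)+\nu_a^j+\sum_{d>a}\gamma_d.
$$

Thus $\sum_{d>a}\gamma_d\ge\nu_{a+1}^j-\frac14\nu_a^j$. Summing Lemma 4 over $d>a$ gives

$$
\Psi_{a+1}^{j+1}\le\Psi_{a+2}^j+\tfrac14\nu_a^j
=\Psi_{a+2}^j+\tfrac14\bigl(\Psi_a^j-\Psi_{a+1}^j\bigr).
$$

Since $\Psi_{a+1}^{j+1}\le\Psi_{a+1}^j$, this proves (7).

Next we claim that, for all $i\ge0$ and $a\ge\ell$,

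$$
\Psi_a^{j_0+i}\le4\ell w\,2^{-a}\Bigl(2^\ell+(4/5)^i\,2^{4\ell}\Bigr).\tag{8}
$$

By the hypothesis, the left side is always at most $4\ell w$, and it is zero for $a>4\ell$. This proves (8) when $i=0$ and when $a=\ell$. The remaining cases follow from (7) by induction on $i$, because

$$
\tfrac15\bigl(4\cdot2^{-a-2}+2^{-a}\bigr)=\tfrac45\,2^{-a-1}.
$$

Take $i=16\ell$ and $a=2\ell+1$. Using $(4/5)^4<1/2$, $w\le2^{\ell/6}$ and $\ell\ge6$, we obtain

$$
\Psi_{2\ell+1}^{j_0+16\ell}\le4\ell w\,2^{-\ell}\le4\ell\,2^{-5\ell/6}<1.
$$

The left side is a nonnegative integer, so it is zero. ∎

### E. Matrix products do not vanish on short superpositions

**Proposition 1.** *Partition the $N$ variables into blocks $q_0,\dots,q_T$. Let $f\ne0$ have the form (5), with complex affine factors having at most $\sqrt w$ rows and columns. If*

$$
L\ge\ell\,\bigl(16\lceil\log_2(T+1)\rceil+2\bigr),
$$

*then $f$ does not vanish identically on $Z_L$.*

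*Proof.* For an interval $I\subseteq\{0,\dots,T\}$, let $W(I)\subseteq\mathcal S$ be the span of the entries of the product of the factors indexed by $I$. Its dimension is at most $w$. We show by induction on $i$ that $W(I)$ has height at most $2\ell$ on $Z_{16\ell i}$ whenever $|I|\le2^i$.

For $i=0$ this holds because a nonzero affine function has order at most one. For the induction step, let $2^i<|I|\le2^{i+1}$, and split $I$ into intervals $I'$ and $I''$ of length at most $2^i$. They involve disjoint variables, so

$$
W(I)\subseteq W(I')\otimes W(I'').
$$

Choose $s\in Z_{16\ell i}$ general for both $W(I')$ and $W(I'')$. Truncation of the Taylor expansion at $s$ to degrees at most $2\ell$ is injective on each of these spaces. The tensor product of two injective maps is injective. Hence every nonzero element of $W(I)$ has order at most $4\ell$ at $s$. Lemma 5 completes the induction.

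For the full interval, $W(I)=\mathbb Cf$. Thus $f$ has order at most $2\ell$ at a general point of $Z_{16\ell\lceil\log_2(T+1)\rceil}$.

Suppose that $f$ has order $a\ge1$ at a general point of some $Z_j$, with lowest homogeneous part $h$. Since $Z$ spans $\mathbb C^N$, some $v\in Z$ satisfies $\partial_vh\ne0$. Lemma 4 applies with $\gamma_a=1$, so the order at a general point of $Z_{j+1}$ is at most $a-1$. After at most $2\ell$ further steps the order is zero. ∎

### F. Proofs of the results of Section III

*Proof of Theorem 2.* Take $f$ and $T\le2n$ from Lemma 1, and put $N=n_p(T+1)$. Identify each signal with its first $T+1$ samples. Let $Z$ be the Zariski closure in $\mathbb C^N$ of

$$
\{c\,\phi_\theta:c\in\mathbb R,\ \theta\in\Theta\}.
$$

It is a cone, and it spans $\mathbb C^N$ by linear excitation. It is irreducible, because analytic functions on the connected set $\mathbb R\times\Theta$ have no zero divisors.

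Set

$$
w=4n^2,\qquad k=\lceil12\log_2(2n)\rceil,\qquad \ell=2k\bigl\lceil\log_2\bigl(1+n_p(2n+1)\bigr)\bigr\rceil.
$$

By Lemma 2, $Z$ is $(k,\ell)$-rich. The polynomial $f(\bar p+\cdot)$ is again a nonzero product of the form (5). By Proposition 1, it does not vanish identically on $Z_L$ when $L\ge L_1(n,n_p)$.

Consider the analytic function

$$
\Phi=f\Bigl(\bar p+\sum_{j=1}^Lc_j\phi_{\theta_j}\Bigr).
$$

If $\Phi$ were identically zero, taking the Zariski closure in one summand at a time would give $f(\bar p+v_1+\dots+v_L)=0$ for all $v_j\in Z$. This contradicts the preceding paragraph. Hence the zero set of $\Phi$ has measure zero. ∎

*Proof of Theorem 3.* Repeat the preceding proof with $\phi_{a,b,\omega}(t)=a\cos\omega t+b\sin\omega t$. The factors $c_j$ can be absorbed into $a_j$ and $b_j$.

A polynomial that vanishes on $Z$ gives an entire function of $(a,b,\omega)$ that vanishes for real arguments, and hence for complex ones. For $z\ne0$, choose

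$$
a=(1,z,\dots,z^{n_p-1}),\qquad b=\mathrm ia,\qquad e^{\mathrm i\omega}=z^{n_p}.
$$

The resulting vector of samples is $(1,z,\dots,z^{N-1})$. This vector therefore lies in $Z$, also for $z=0$ by closedness. By part 2 of Lemma 2 we may take $\ell=2k$, and Proposition 1 gives the bound $L_0(n)$. ∎

*Proof of Theorem 4.* Let $r=2L+2$ and $f=\det[q_{ri+j}]_{i,j=0}^{r-1}$. A multisine with $L$ tones and constant $\bar p$ is a sum of at most $2L+1$ complex exponentials. For every $\tau$, each exponential contributes a matrix of rank at most one to $[p(\tau+ri+j)]_{i,j}$. Hence $f$ vanishes on every window of such a signal.

It remains to write $f$ in the form (5). Let $E$ be the exterior algebra of $\mathbb R^r$, with generators $e_0,\dots,e_{r-1}$. Start from $(\alpha,\beta)=(1,0)\in E\oplus E$. On reading $q_{ri+j}$, apply

$$
(\alpha,\beta)\mapsto(\alpha,\ \beta+q_{ri+j}\,\alpha\wedge e_j).
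$$

If $j=r-1$, follow this by $(\alpha,\beta)\mapsto(\beta,0)$. Each step is linear in $(\alpha,\beta)$ and affine in the variable read. At the end, $\alpha=f\,e_0\wedge\dots\wedge e_{r-1}$. Thus $\Sigma_f$ has the required properties and dimension at most $r^22^{r+1}=32(L+1)^24^L$. ∎

*Proof of Corollary 1.* Theorem 2 shows that 1 implies 3, and 3 clearly implies 2.

If 1 fails, there are $T\ge1$ and vectors $\lambda_0,\dots,\lambda_T$, not all zero, with $\sum_i\lambda_i^\top\phi_\theta(i)=0$ for all $\theta$. By shift invariance, this relation holds on every window. Put $f=\sum_i\lambda_i^\top(q_i-\bar p)$. As in Example 1(a), $\Sigma_f$ is a nonzero model of dimension $2T$. Its output vanishes on every $\mathcal P_L$, so 2 fails. ∎

*Proof of Corollary 2.* **1)** Non-equivalence is visible in one input-output channel, so it suffices to treat single-input single-output models. Pad them with zero states to dimension $n$. We allow complex coefficients, which changes nothing in the proofs of Lemma 1 and Theorems 2 and 3. A pair of models is then a point of $\mathbb C^d$, where $d=2(n_p+1)(n+1)^2$.

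By Lemma 1, the non-equivalent pairs form a Zariski open set $\mathcal V_0$. Those not separated by the first $e$ signals form a closed subset $\mathcal V_e$ of $\mathcal V_0$. If $\mathcal V_e\ne\emptyset$, choose a point on each of its finitely many irreducible components. With probability one, the next signal separates all the chosen pairs, and then $\dim\mathcal V_{e+1}<\dim\mathcal V_e$. Hence $\mathcal V_{d+1}$ is empty with probability one.

**2)** For a non-equivalent pair, fix amplitudes $a_j,b_j$ for which $\Phi$ is a nonzero function of $\omega_1,\dots,\omega_L$. Since $f$ is affine in each block $q_t$, the function $\Phi$ is a trigonometric polynomial of degree at most $\sum_{t\le2n}t=n(2n+1)$ in each $\omega_j$. It cannot vanish on a product grid with more than $2n(2n+1)$ points per period in each variable. ∎

*Proof of Theorem 5.* By Lemma 1, the first assertion follows from the claim below, applied with $\rho=2n$. The resulting finite sequence is extended to a signal by repeating its last value.

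*Claim.* A nonzero analytic product (5), with at most $2^i$ factors and inner dimensions at most $\rho$, is nonzero at a sequence taking at most $1+i\lfloor\log_2\rho\rfloor$ distinct values.

The case $i=0$ is trivial. Assume the claim for $i$, put $\kappa=1+i\lfloor\log_2\rho\rfloor$, and split a product of at most $2^{i+1}$ factors into two parts of at most $2^i$ factors. Start from a point where $f\ne0$. Apply the claim to the first part with the second held fixed, and then to the second with the first held fixed. This gives a point where $f\ne0$ and each part takes at most $\kappa$ values.

Keep the positions of these values fixed and let the values vary independently in the two parts. We obtain a nonzero analytic function

$$
h(a_1,\dots,a_\kappa;b_1,\dots,b_\kappa)=\sum_{l=1}^\rho\alpha_l(a)\beta_l(b).
$$

Let $J$ be a maximal set of indices such that $h$ does not vanish identically on $\{a_j=b_j\text{ for all }j\in J\}$, and put $r=\kappa-|J|$. Fix the common values for $j\in J$ so that the function $h'$ of the remaining $2r$ arguments is nonzero. By maximality, $h'$ vanishes whenever $a_j=b_j$ for some remaining index $j$.

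For each remaining index choose $\pi_j^0,\pi_j^1\in\mathbb P$, and write $\pi^\sigma=(\pi_j^{\sigma_j})_j$ for $\sigma\in\{0,1\}^r$. Since $h'$ is analytic and $\mathbb P$ is connected, the points can be chosen so that $h'(\pi^\sigma;\pi^{\mathbf 1-\sigma})\ne0$ for every $\sigma$. The matrix

$$
\bigl[h'(\pi^\sigma;\pi^{\mathbf 1-\sigma'})\bigr]_{\sigma,\sigma'}
$$

is then diagonal and invertible, and its rank is at most $\rho$. Hence $2^r\le\rho$. Thus $f$ is nonzero at a sequence with at most $|J|+2r\le\kappa+\lfloor\log_2\rho\rfloor$ values, which proves the claim.

For the second assertion, let $f=\det[q_i^{\,j}]_{i,j=0}^r$. Taking exterior products of the rows one at a time gives the form (5), with polynomial factors and inner dimensions $\binom{r+1}{1},\dots,\binom{r+1}{r}$. The corresponding delay line has dimension $2^{r+1}-2$ and is not equivalent to the zero model. Its output vanishes for every signal with at most $r$ values. ∎

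## REFERENCES

[1] Z. Alkhoury, M. Petreczky and G. Mercère, "Structural properties of LPV to LFR transformation: minimality, input-output behavior and identifiability," arXiv:1608.07060, 2016.

[2] M. Petreczky, R. Tóth and G. Mercère, "Realization theory for LPV state-space representations with affine dependence," arXiv:1601.02777, 2016.

[3] Z. Alkhoury, M. Petreczky and G. Mercère, "Comparing global input-output behavior of frozen-equivalent LPV state-space models," arXiv:1703.03679, 2017.

[4] B. Bamieh and L. Giarré, "Identification of linear parameter varying models," *Int. J. Robust Nonlinear Control*, vol. 12, 2002.

[5] M. Petreczky and L. Bako, "On the notion of persistence of excitation for linear switched systems," arXiv:1103.1349, 2011.

[6] F. Felici, J. W. van Wingerden and M. Verhaegen, "Subspace identification of MIMO LPV systems using a periodic scheduling sequence," *Automatica*, vol. 43, 2007.

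[7] E. D. Sontag, Y. Wang and A. Megretski, "Input classes for identification of bilinear systems," arXiv:math/0610633, 2006.

[8] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[9] A. Shpilka and I. Volkovich, "Read-once polynomial identity testing," *Comput. Complexity*, vol. 24, 2015.

[10] D. Medini and A. Shpilka, "Hitting sets and reconstruction for dense orbits in $\mathrm{VP}_e$ and $\Sigma\Pi\Sigma$ circuits," arXiv:2102.05632, 2021.

[11] M. Agrawal, C. Saha and N. Saxena, "Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas," *Proc. STOC*, 2013.

[12] M. A. Forbes, R. Saptharishi and A. Shpilka, "Hitting sets for multilinear read-once algebraic branching programs, in any order," *Proc. STOC*, 2014.

[13] C. Saha and B. Thankey, "Hitting sets for orbits of circuit classes and polynomial families," *Proc. APPROX/RANDOM*, 2021.

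[14] V. Bhargava and S. Ghosh, "Improved hitting set for orbit of ROABPs," ECCC Report TR21-062, 2021.

[15] I. Hu, D. van Melkebeek and A. Morgan, "Polynomial identity testing via evaluation of rational functions," arXiv:2211.01062, version of 2024.

[16] M. Agrawal, R. Gurjar, A. Korwar and N. Saxena, "Hitting-sets for ROABP and sum of set-multilinear circuits," arXiv:1406.7535, 2014.

[17] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, vol. 32, 2012.

[18] M. A. Forbes, A. Shpilka, I. Tzameret and A. Wigderson, "Proof complexity lower bounds from algebraic circuit complexity," *Theory of Computing*, vol. 17, 2021.
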